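# Momentum Cannot Replace the Batch: Sign-Based Optimizers under Drifting Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dimension-free guarantees for SignSGD, Lion and Muon assume that one noise profile is valid throughout training. Under that assumption, momentum and mini-batching are interchangeable. We let the profile drift on a time scale of $\tau$ steps, and we determine the minimax convergence rate in $\ell_\infty$ and spectral geometry up to the cube of a logarithm. The result covers every batch size $B$ and every tail index $p\in(1,2]$, and it has a phase transition. For noise level $\sigma$ and accuracy $\epsilon$, the sample complexity is dimension-free when $B\tau$ exceeds a constant times $(\sigma/\epsilon)^{p/(p-1)}$. When $B\tau$ is smaller by a polylogarithmic factor, every randomized algorithm needs more samples, by a factor nearly equal to the dimension (the smaller side, for matrices). Plain SignSGD and Muon attain the optimal rate on both sides. The lower bound rests on a construction of exactly unbiased mini-batches whose joint law reveals almost nothing about their common mean.

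**Keywords:** heavy-tailed noise, SignSGD, Muon, batch size, oracle lower bounds, moment matching

## 1 Introduction

SignSGD (Bernstein et al., 2018), Lion (Chen et al., 2023) and Muon (Jordan et al., 2024) move along the sign of an averaged gradient. Yu et al. (2026) proved that, when the noise has a finite $p$th moment, these methods reduce the $\ell_1$ or nuclear norm of the gradient at the rate

$$
R_{\rm fix}=\Big(\frac{\Delta L\sigma^q}{BT}\Big)^{\frac1{q+2}},\qquad q=\frac p{p-1}.
$$

Here $\Delta$ is the initial gap, $L$ the smoothness constant and $T$ the number of steps. The dimension does not appear. The reason is a *noise profile*: a vector or matrix that says how the total noise $\sigma$ is shared among directions. It is assumed to be the same at every step.

A measurement at a checkpoint only describes the noise at that checkpoint. As the parameters move, the noisy directions can move too. A mini-batch is unaffected, because its samples come from one point. Momentum averages samples from different points. The rate $R_{\rm fix}$ depends only on $BT$, so it cannot see this difference. Experiments, however, report that sign-based methods compare more favorably at large batch sizes (Chen et al., 2023; Kunstner et al., 2023; Shah et al., 2025). This leads to the following question.

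> Does the dimension-free rate survive when the noise profile moves? If it fails at small batch sizes, can a better optimizer restore it?

We answer both parts. Let $r$ be the dimension of a vector or the smaller side of a matrix, and let the profile change by a fraction $1/\tau$ per step. In high dimension the optimal accuracy is, up to logarithms,

$$
\sqrt{\frac{\Delta L}T}+R_{\rm fix}+R_{\rm drift},\qquad
R_{\rm drift}=\min\Big\{\frac{\sigma}{(B\tau)^{1/q}},\ r^{\frac1{q+2}}R_{\rm fix}\Big\}. \tag{1}
$$

The error follows the fixed-profile rate until it reaches $\sigma(B\tau)^{-1/q}$. It then stays at that level while the number of steps grows by a factor $r$. Afterwards it decreases again, at a dimension-dependent rate.

The contributions are as follows.

- SignSGD and Muon attain (1) without modification (Theorem 1).
- No randomized algorithm improves on (1) by more than a cubed logarithm (Theorem 2). In particular, clipping, robust averaging, AdamW and Shampoo cannot remove the plateau.
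- The obstruction remains when the noise law depends only on the iterate (Theorem 3). To our knowledge, this is the first information-theoretic proof that repeated sampling at one point can be necessary for optimal sample complexity in smooth optimization.
- For noise that grows with the gradient, we determine when the batch size prescribed by Yu et al. is needed (Theorem 4).

## 2 Related Work

**Fixed noise profiles.** Coordinate-wise profiles appear in Bernstein et al. (2018). Matrix and weighted-norm versions appear in An et al. (2025), Kovalev and Borodich (2025) and Xie et al. (2025). Yu et al. (2026) treat heavy tails, and our upper bound uses their martingale inequalities. Tao et al. (2026a,b) separate SignSGD and Muon from SGD under fixed profiles, using lower bounds for those particular algorithms.

**Noise without a profile.** The closest lower bounds are those of Hübler et al. (2026) and Zhang and Lin (2026). They assume only a $p$th moment of the nuclear norm of the noise, and obtain sample complexity $\Theta(r\Delta L\sigma^q\epsilon^{-q-2})$. The bound of Zhang and Lin covers randomized algorithms. Their instances are hard at every batch size, so they cannot have a profile of comparable size at each point. We obtain the same complexity, up to logarithms, on a much smaller class, in which a large batch removes the factor $r$.

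**Can momentum replace the batch?** Cutkosky and Mehta (2020) showed that it can for normalized SGD. Liu and Zhou (2025) proved the optimal heavy-tailed rate for that method, and Sun et al. (2023) removed large batches for SignSGD. The Euclidean guarantees need no profile, so drift does not affect them.

**Lower-bound techniques.** We use the chain method of Carmon et al. (2020) and the random hiding of Arjevani et al. (2023). Encoding stages by random signs behind a bounded nonlinearity follows Zhang and Lin (2026), who credit Jin. Matching the moments of two priors is classical (Lepski et al., 1999; Wu and Yang, 2016). Accuracy floors that depend on batch size also occur with corrupted batches (Qiao and Valiant, 2018). In our setting every batch is exactly unbiased.

## 3 Sign Optimizers under Drift: SignSGD and Muon

### 3.1 Notations and Assumptions

We treat vectors and matrices together.

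| | Vector setting | Matrix setting |
|---|---|---|
| Space | $\mathbb R^d$, $r=d$ | $\mathbb R^{m\times n}$, $r=m\le n$ |
| $\Vert\cdot\Vert$ and its dual $\Vert\cdot\Vert_*$ | $\ell_\infty$ and $\ell_1$ | operator and nuclear norms |
| $\operatorname{sgn}$ | coordinate-wise sign | $UV^\top$ from the compact SVD |
| Profile $P$ | positive probability vector | $m\times m$, $P\succ0$, $\operatorname{tr}P=1$ |
| $\Vert N\Vert_P$ | $(\sum_iP_i\lvert N_i/P_i\rvert^p)^{1/p}$ | $\Vert P^{-1/2}N\Vert_F$ |

In both settings $\|\operatorname{sgn}M\|\le1$, $\langle M,\operatorname{sgn}M\rangle=\|M\|_*$ and $\|N\|_*\le\|N\|_P$. We identify vector profiles with diagonal matrices. For vectors we also write $|v|_P=(\sum_iv_i^2/P_i)^{1/2}$. Jensen's inequality gives $\|v\|_1\le\|v\|_P\le|v|_P$.

The letters $c$ and $C$ denote positive universal constants. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $p$.

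**Assumption 1 (Bounded gap).** $f(0)-\inf f\le\Delta$.

**Assumption 2 (Smoothness).** $\|\nabla f(x)-\nabla f(x')\|_*\le L\|x-x'\|$ for all $x,x'$.

Let $\mathcal F_t$ be generated by the algorithm's random seed and the first $t$ batches.

**Assumption 3 (Unbiasedness).** Given $\mathcal F_{t-1}$, the samples $G_t^1,\dots,G_t^B$ are independent and have mean $\nabla f(x_t)$.

**Assumption 4 ($\tau$-drifting heavy-tailed noise).** Let $p\in(1,2]$ and $\tau\in\{1,2,\dots,\infty\}$. There are $\mathcal F_{t-1}$-measurable profiles $P_t$ such that

$$
\mathbb E\big[\|G_t^b-\nabla f(x_t)\|_{P_t}^p\,\big|\,\mathcal F_{t-1}\big]\le\sigma^p,
\qquad \|P_{t+1}-P_t\|_*\le2/\tau .
$$

For $\tau=\infty$ this contains Assumptions 4a and 4b of Yu et al. without their gradient-dependent terms. In their notation, take $\sigma=\|\boldsymbol\sigma_0\|_1$ and $P=\boldsymbol\sigma_0/\sigma$, or $\sigma=\|\mathbf V_0\|_*$ and $P=(\mathbf V_0\mathbf V_0^\top)^{1/2}/\sigma$. For $\tau=1$ it only asks that each step have some profile. The total noise is $\sigma$ for every $\tau$.

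### 3.2 Convergence Theory for SignSGD and Muon

Starting from $x_1=0$ and $M_0=0$, both methods perform

$$
M_t=(1-\alpha)M_{t-1}+\frac\alpha B\sum_{b=1}^BG_t^b,\qquad x_{t+1}=x_t-\eta\operatorname{sgn}M_t .
$$

In the vector setting this is also Lion with equal momentum parameters and no weight decay.

**Theorem 1.** *Under Assumptions 1–4, let $\alpha\in(0,1]$, $\eta=\sqrt{\alpha\Delta/(LT)}$ and $h=\min\{\alpha+1/\tau,\ r\alpha\}$. Then*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|_*\le7\sqrt{\frac{\Delta L}{\alpha T}}+23\,\sigma\Big(\frac hB\Big)^{1/q}. \tag{2}
$$

*For a suitable $\alpha$, the right side is at most $C(\sqrt{\Delta L/T}+R_{\rm fix}+R_{\rm drift})$.*

The quantity $h$ explains the plateau. A longer momentum window $1/\alpha$ helps until its length reaches $\tau$. It helps again only beyond $r\tau$.

## 4 Arbitrary Optimizers: A Matching Lower Bound

An *algorithm* is any measurable rule that chooses $x_t$ from a random seed and the earlier batches. Its output is $x_{T+1}$. It may know $\Delta,L,\sigma,p,B,\tau,T$, and its memory and computation are unrestricted. It is not given function values or the profiles. From now on,

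$$
\ell=\lceil\log_2(64rT)\rceil .
$$

### 4.1 Lower Bound Theory

**Theorem 2.** *Suppose that $r\ge\ell\Delta L/\epsilon^2$ and*

$$
0<\epsilon\le c\min\Big\{\sqrt{\Delta L},\ \sqrt{\frac{\Delta L}T}+R_{\rm fix}+\frac{R_{\rm drift}}{\ell^3}\Big\}.
$$

*In either setting, for every algorithm there is an instance satisfying Assumptions 1–4 on which*

$$
\mathbb P\Big(\min_{t\le T+1}\|\nabla f(x_t)\|_*\ge2\epsilon\Big)\ge\frac12 .
$$

*Its profiles are deterministic and diagonal, and the law of each sample depends only on $t$ and $x_t$.*

Theorems 1 and 2 give the number of samples $BT$ needed for accuracy $\epsilon$. Put $N_\epsilon=\Delta L\sigma^q\epsilon^{-q-2}$. Suppose that $\epsilon\le c\sqrt{\Delta L}$, $r\ge\ell\Delta L/\epsilon^2$ and $B=O((\sigma/\epsilon)^q)$.

| Regime | Optimal sample complexity | Attained by |
|---|---|---|
| $B\tau\ge(C\sigma/\epsilon)^q$ | $\Theta(N_\epsilon)$ | SignSGD, Muon |
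| $B\tau\le(c\sigma/(\ell^3\epsilon))^q$ | $\widetilde\Theta(rN_\epsilon)$ | SignSGD, Muon |

**Remark.** A larger batch is usually regarded as a way to save steps at the cost of samples. Here a polylogarithmic increase in $B$ divides the total number of samples by nearly $r$. Slow drift does not remove the transition: any finite $\tau$ produces it, at accuracy about $\sigma(B\tau)^{-1/q}$. Heavier tails raise this level, since $1/q\to0$ as $p\to1$.

### 4.2 Noise That Depends Only on the Iterate

If the noise law is a function of $x$ alone, an algorithm can enlarge its batch by returning to the same point. The next theorem shows that it has no substitute for doing so.

**Theorem 3.** *Let $\tau=1$. Suppose that the algorithm never queries the same point at two different steps, or that it is SignSGD or Muon with any $\eta>0$ and $\alpha\in(0,1]$. Then Theorem 2 holds with an oracle whose law and profile are fixed functions of the query point.*

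### 4.3 Noise That Grows with the Gradient

In their matrix model, Yu et al. allow a noise term $\sigma_1\|\nabla f\|_*$ and prescribe a batch size of order $\sigma_1^q$.

**Theorem 4.** *Replace $\sigma$ in Assumption 4 by $\sigma+\sigma_1\|\nabla f(x_t)\|_*$, where $\sigma\ge0$ and $\sigma_1>0$.*

*(a) If $h/B\le(c/\sigma_1)^q$, then (2) holds with larger universal constants.*

*(b) Let $\sigma=0$, $\epsilon\le c\sqrt{\Delta L}$ and $r\ge\ell\Delta L/\epsilon^2$. The conclusion of Theorem 2 holds whenever*

$$
B\tau\le(c\sigma_1/\ell^3)^q\quad\text{and}\quad BT\le(c/\ell^3)^{q+2}\,r\,\sigma_1^q\,\Delta L/\epsilon^2 .
$$

With a fixed profile, part (a) permits $B=1$ once $\alpha\le(c/\sigma_1)^q$, so the prescribed batch is unnecessary. With $\tau=1$, part (b) shows that it is necessary, up to logarithms, for any algorithm to avoid the factor $r$.

## 5 How Drift Hides the Gradient

### 5.1 Concentration with a Moving Profile

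The upper bound reduces to one estimate. Its proof dominates all the weighted profiles by a single matrix of trace at most $h$.

**Lemma 1.** *Let $N_1,\dots,N_t$ be martingale differences. Let $P_k$ be profiles with $\|P_{k+1}-P_k\|_*\le2/\tau$ and $\mathbb E\|N_k\|_{P_k}^p\le\varsigma^p$. For deterministic weights $0\le\omega_1\le\dots\le\omega_t=\alpha$ with $\sum_k\omega_k\le1$,*

$$
\mathbb E\Big\|\sum_k\omega_kN_k\Big\|_*\le4\sqrt2\,\varsigma\,h^{1/q}.
$$

### 5.2 Unbiased Batches That Conceal Their Mean

A first attempt at a lower bound is to put all the noise on a different coordinate at each step. This fails. Every sample is unbiased, so the quiet coordinates show the true gradient, and a median over time recovers it. The noise must mislead the algorithm in typical coordinates, although few coordinates can be very noisy at once. The next lemma achieves this.

**Lemma 2.** *Let $s,\ell$ be positive integers with $s\le2^\ell$, and let $A\ge1$. There are distributions $\Pi_+,\Pi_-$ on a countable set of probability laws on $\mathbb R$ with the following properties.*

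*(a) Every law drawn from $\Pi_\pm$ has mean exactly $\pm1$.*

*(b) The mixtures $Q_\pm=\mathbb E_{\nu\sim\Pi_\pm}[\nu^{\otimes\ell}]$ satisfy $\operatorname{TV}(Q_+,Q_-)\le2\ell/(As)+2^{-\ell}$.*

*(c) Fix $\theta\in\{\pm1\}^s$ and draw $\nu_i\sim\Pi_{\theta_i}$ independently. With probability at least $1-2^{-\ell}$, there is a profile $\rho$ such that $S\sim\bigotimes_i\nu_i$ satisfies $(\mathbb E|S|_\rho^p)^{1/p}\le C\ell^3sA^{1/q}$.*

For $A=1$, the noise exceeds the signal $\|\theta\|_1=s$ by only a polylogarithmic factor. Yet about $s/\ell$ independent batches are needed to learn a typical sign.

The construction carries the difference between the two means through jumps of sizes $1,-2,4,-8,\dots$. Each pair of consecutive sizes forms a mean-zero noise component. Moment matching conceals which jumps belong to the same component. The resulting sum telescopes, and essentially only the largest and rarest jump distinguishes the two cases.

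### 5.3 A Chain That Reuses Its Coordinates

We force the algorithm to solve $K\asymp\Delta L/\epsilon^2$ such estimation problems in order. Giving each its own coordinates would leave only $r/K$ unknown signs per problem. Instead, all stages share one register of $\Theta(r)$ coordinates. Stage $k$ has a hidden *key* on that register. Matching the key exposes a small *latch*, which records completion and frees the register for the next key.

## 6 Conclusion

The dimension-free rate of sign-based optimizers is governed by $B\tau$, the number of samples drawn before the noise profile changes. Above the threshold, SignSGD and Muon keep that rate. Below it, every algorithm loses a factor of nearly $r$, and these two methods remain optimal up to logarithms.

The results are worst-case statements about gradient-only oracles with independent samples. We have not determined the exact logarithmic factor. The oracle in Theorem 3 varies rapidly with $x$; if the profile is Lipschitz in $x$, a smaller learning rate increases $\tau$. How large $\tau$ is in language-model training is an empirical question.

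## Appendix A. Analysis for SignSGD and Muon

### A.1 Technical Lemmas

We use two known inequalities.

**(F1)** (Yu et al., 2026, Lemmas 3 and 4.) Integrable martingale differences $A_k$ satisfy $\mathbb E\|\sum_kA_k\|_*\le2\sqrt2\,\mathbb E\,\mathcal S(A)$. Here $\mathcal S(A)=\sum_i(\sum_kA_{k,i}^2)^{1/2}$ for vectors, and $\mathcal S(A)=\operatorname{tr}(\sum_kA_kA_k^\top)^{1/2}=\|[A_1,\dots,A_t]\|_*$ for matrices. Both expressions are norms.

**(F2)** (von Bahr–Esseen; Hübler et al., 2025, Lemma 10.) Independent centered Euclidean vectors satisfy $\mathbb E\|\sum_bv_b\|_2^p\le2\sum_b\mathbb E\|v_b\|_2^p$.

**Proof of Lemma 1.** Put $\omega_0=0$ and

$$
H=\sum_{k=1}^t(\omega_k-\omega_{k-1})P_k+\sum_{k=2}^t\omega_{k-1}(P_k-P_{k-1})_+ ,
$$

where $(\cdot)_+$ is the positive part. Telescoping gives $\omega_kP_k\preceq H$ for every $k$. Since $P_k-P_{k-1}$ has trace zero, its positive part has trace at most $1/\tau$. Hence $\operatorname{tr}H\le\alpha+1/\tau$. The matrix $\alpha I$ also dominates every $\omega_kP_k$. Taking the better choice, we have $H\succ0$ with $\omega_kP_k\preceq H$ and $\operatorname{tr}H\le h$.

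*Matrices.* Let $Z_k=\|N_k\|_{P_k}$, and split the terms according to whether $Z_k\le u$. For the small terms, use $\|X\|_*\le\sqrt{\operatorname{tr}H}\,\|H^{-1/2}X\|_F$ and $\omega_kH^{-1}\preceq P_k^{-1}$. For the others, use $\|N_k\|_*\le Z_k$. This gives

$$
\mathcal S\big((\omega_kN_k)_k\big)\le\Big(h\sum_k\omega_kZ_k^2\mathbf 1_{Z_k\le u}\Big)^{1/2}+\sum_k\omega_kZ_k\mathbf 1_{Z_k>u}.
$$

*Vectors.* Split the entries according to whether $Z_{k,i}=|N_{k,i}|/P_{k,i}$ is at most $u$. The bound $\omega_kP_{k,i}\le H_{ii}$ and Cauchy–Schwarz over $i$ give the same display, with sums over $(k,i)$ and weights $\omega_kP_{k,i}$.

In both cases the expectation is at most $(h\varsigma^pu^{2-p})^{1/2}+\varsigma^pu^{1-p}$. For $u=\varsigma h^{-1/p}$ this equals $2\varsigma h^{1/q}$. Now apply (F1). ∎

### A.2 Proof of Theorem 1

Write $\beta=1-\alpha$, $\nabla_t=\nabla f(x_t)$ and $N_t=B^{-1}\sum_bG_t^b-\nabla_t$. We have $\langle\nabla_t,\operatorname{sgn}M_t\rangle\ge\|\nabla_t\|_*-2\|M_t-\nabla_t\|_*$. Smoothness and summation over $t$ give

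$$
\frac1T\sum_t\|\nabla_t\|_*\le\frac\Delta{\eta T}+\frac{L\eta}2+\frac2T\sum_t\|M_t-\nabla_t\|_* . \tag{3}
$$

As in Cutkosky and Mehta (2020), unroll the momentum:

$$
M_t-\nabla_t=-\beta^t\nabla_1+\sum_{k=1}^t\alpha\beta^{t-k}N_k+\sum_{k=2}^t\beta^{t-k+1}(\nabla_{k-1}-\nabla_k).
$$

**Initial term.** Assumptions 1 and 2 imply $\|\nabla_1\|_*\le\sqrt{2\Delta L}$. Also $T^{-1}\sum_t\beta^t\le\min\{1,1/(\alpha T)\}\le(\alpha T)^{-1/2}$.

**Noise term.** Apply (F2) conditionally, to each coordinate or to $P_k^{-1/2}N_k$. This gives $\mathbb E\|N_k\|_{P_k}^p\le2B^{1-p}\sigma^p$. By Lemma 1, the noise term has expected norm at most $8\sqrt2\,\sigma(h/B)^{1/q}$.

**Curvature term.** Its norm is at most $L\eta/\alpha$.

Substituting these bounds in (3) proves (2). For $\kappa\in\{1,r\}$, set

$$
\alpha_\kappa=\min\Big\{1,\ \Big(\frac{\Delta L}{T\sigma^2}\Big)^{\frac q{q+2}}\Big(\frac B\kappa\Big)^{\frac2{q+2}}\Big\}.
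$$

With $\alpha_1$, the bound (2) is at most $C(\sqrt{\Delta L/T}+R_{\rm fix}+\sigma(B\tau)^{-1/q})$. With $\alpha_r$, it is at most $C(\sqrt{\Delta L/T}+r^{1/(q+2)}R_{\rm fix})$. Take the better choice. ∎

### A.3 Proof of Theorem 4(a)

The level $\bar\sigma_k=\sigma+\sigma_1\|\nabla_k\|_*$ changes by at most $\sigma_1L\eta$ per step. Fix $t$ and let $n_0=\lceil1/\alpha\rceil$. For $i\ge0$, let window $i$ consist of the steps $k\ge1$ with $in_0\le t-k<(i+1)n_0$, and let $t_i$ be its first step.

Within this window the level is at most $\bar\sigma_{t_i}+\sigma_1L\eta n_0$. This bound is $\mathcal F_{t_i-1}$-measurable and is at most $\bar\sigma_t+(i+2)\sigma_1L\eta n_0$. The weights in the window are $\beta^{in_0}\le e^{-i}$ times weights allowed in Lemma 1. Apply that lemma conditionally on $\mathcal F_{t_i-1}$ and sum over $i$:

$$
\mathbb E\Big\|\sum_k\alpha\beta^{t-k}N_k\Big\|_*\le C\Big(\frac hB\Big)^{1/q}\Big(\sigma+\sigma_1\mathbb E\|\nabla_t\|_*+\frac{\sigma_1L\eta}\alpha\Big).
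$$

For small $c$ we have $C\sigma_1(h/B)^{1/q}\le1/4$. The second term is then absorbed into the left side of (3), and the third is at most $L\eta/\alpha$. ∎

## Appendix B. Analysis for the Lower Bounds

### B.1 Proof of Lemma 2

**Moment matching.** Let $J=44\ell$. Markov's polynomial inequality gives $|g'(0)|\le2J^2\max_{[0,1]}|g|$ for every polynomial $g$ of degree at most $J$. The dual unit ball of this finite-dimensional space is the convex hull of the signed point evaluations. Hence there is a finitely supported signed measure $\mu$ on $[0,1]$ with

$$
\|\mu\|\le2J^2,\qquad\int u^i\,d\mu(u)=\mathbf 1_{i=1}\quad(0\le i\le J). \tag{4}
$$

In this proof, the norm of a measure is its total variation norm.

**Construction.** Let $j_*=\lfloor\log_2s\rfloor$. Put $a_j=(-2)^j$ for $0\le j\le j_*$, and $a_{j_*+1}=-Aa_{j_*}$. An *atom* is a pair $(j,u)\in\{0,\dots,j_*\}\times[0,1]$, and $j$ is its level. It carries the variable

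$$
Z_{j,u}=a_j\operatorname{Poi}(u)+a_{j+1}\operatorname{Poi}\big(u|a_j/a_{j+1}|\big),
$$

with independent Poisson variables. Consecutive $a_j$ have opposite signs, so $\mathbb EZ_{j,u}=0$.

Let $\Omega=\sum_{j\le j_*}a_j^{-1}\,\delta_j\otimes\mu$, with Jordan decomposition $\Omega=\Omega^+-\Omega^-$. For $b=0$, draw a Poisson process of atoms with intensity $\Omega^+$. For $b=1$, use $\Omega^-$. Given the atoms, let

$$
S'=b\operatorname{Poi}(1)+\sum_{\text{atoms }(j,u)}Z_{j,u},
$$

with independent summands. Its conditional mean is $b$. The conditional law of $2S'-1$ is a random law, whose distribution we call $\Pi_-$ for $b=0$ and $\Pi_+$ for $b=1$. This proves (a).

**Indistinguishability.** Work in the commutative Banach algebra of finite signed measures on $\mathbb R^\ell$ under convolution, with unit $\delta_0$. Set

$$
\mathsf G_a=\sum_{i=1}^\ell(\delta_{ae_i}-\delta_0),\qquad U_j=\mathsf G_{a_j}+|a_j/a_{j+1}|\,\mathsf G_{a_{j+1}} .
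$$

Then $\|\mathsf G_a\|=2\ell$ and $\|U_j\|\le4\ell$. The law of $\ell$ independent copies of $Z_{j,u}$ is $e^{uU_j}$. Averaging over the atoms, $\ell$ conditionally independent copies of $S'$ have law $e^{\mathcal L_b}$, where

$$
\mathcal L_0=\int(e^{uU_j}-\delta_0)\,d\Omega^+,\qquad
\mathcal L_1=\mathsf G_1+\int(e^{uU_j}-\delta_0)\,d\Omega^- .
$$

By (4), $\int(e^{uU_j}-\delta_0)\,d\mu(u)=U_j+E_j$, where

$$
\|E_j\|\le2J^2\sum_{i>J}\frac{(4\ell)^i}{i!}\le2J^2\sum_{i>J}\Big(\frac{4e\ell}J\Big)^i\le J^24^{-J}.
$$

Since $U_j/a_j=\mathsf G_{a_j}/a_j-\mathsf G_{a_{j+1}}/a_{j+1}$, the sum over levels telescopes:

$$
\mathcal L_0-\mathcal L_1=-\frac{\mathsf G_{a_{j_*+1}}}{a_{j_*+1}}+\sum_{j\le j_*}\frac{E_j}{a_j}.
$$

Its norm is at most $4\ell/(As)+2J^24^{-J}\le4\ell/(As)+2^{-\ell}$. Finally,

$$
e^{\mathcal L_0}-e^{\mathcal L_1}=\int_0^1(\mathcal L_0-\mathcal L_1)*e^{v\mathcal L_0+(1-v)\mathcal L_1}\,dv .
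$$

The exponential in the integrand is a compound Poisson probability law, so it has norm one. Total variation distance is half the norm of the difference, which proves (b).

**Existence of a profile.** Across the $s$ coordinates, the number of level-$j$ atoms is Poisson with mean at most $n_j=2J^2s2^{-j}$. Since $n_j\ge2J^2$, the Chernoff bound shows that it exceeds $2n_j$ with probability at most $e^{-2J^2/3}$. As $j_*\le\ell$, all the counts are at most $2n_j$ with probability at least $1-2^{-\ell}$. Fix such atoms.

Write $S=\theta+2X+2X'$. Here $X'$ collects the atoms of level $j_*$, and $X$ collects the other atoms and the centered $\operatorname{Poi}(1)$ terms.

For $j<j_*$ we have $\|Z_{j,u}\|_{L^2}\le2^{j+1}$. Let $v_i$ be $1$ plus the sum of $2^{j+1}$ over the atoms of coordinate $i$ with $j<j_*$. Then

$$
\|X_i\|_{L^2}\le v_i,\qquad V:=\sum_iv_i\le s+8J^2sj_*\le C\ell^3s .
$$

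For $u\le1$ we have $\mathbb E\operatorname{Poi}(u)^p\le\mathbb E\operatorname{Poi}(u)^2\le2u$. Hence $\|Z_{j_*,u}\|_{L^p}\le4sA^{1/q}$. There are at most $8J^2$ atoms of level $j_*$. Let $I$ be a nonempty set of at most $8J^2$ coordinates that contains all of them, and put

$$
\rho_i=\frac{v_i}{2V}+\frac{\mathbf 1_{i\in I}}{2|I|}.
$$

Then $|\theta|_\rho^2\le2V^2$ and $\mathbb E|X|_\rho^2\le2V^2$. Also $|X'|_\rho\le4J\|X'\|_1$, whose $L^p$ norm is at most $128J^3sA^{1/q}$. The triangle inequality proves (c). ∎

### B.2 The Hard Function

Let $K\le r/3$ be a power of two. Put $D=\lfloor r/(3K)\rfloor$ and $s=DK$, so that $r/6\le s\le r/3$. We use $2s$ coordinates of $x\in\mathbb R^r$, arranged as $y\in\mathbb R^s$ and $x'\in\mathbb R^{D\times K}$.

Let $\mathsf H$ be a $K\times K$ Hadamard matrix with entries $\pm1$, and put $Y=x'\mathsf H/K$. Then $\|Y\|_F^2/D=\|x'\|_F^2/s$. For a sign vector $v$, the direction $x'=v(\mathsf He_k)^\top$ has entries $\pm1$ and corresponds to $Y=ve_k^\top$. Consequently, for every differentiable $F$,

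$$
\|\nabla F\|_1\ge\sum_{i=1}^D|\partial F/\partial Y_{ik}|\qquad(1\le k\le K). \tag{5}
$$

Fix smooth nondecreasing functions $\phi,\gamma,\Phi$, with bounded first and second derivatives, as follows.

- $\phi$ is odd, $\phi(v)=v$ on $[-1,1]$, $|\phi|\le3/2$ and $\phi'\le1$.
- $\gamma=0$ on $(-\infty,1/2]$ and $\gamma=\pi/2$ on $[3/4,\infty)$. Put $\chi=\sin^2\gamma$.
- $\Phi=0$ on $(-\infty,1/4]$ and $\Phi'\ge2+18\sup\chi'$ on $[1/2,3/4]$.

For keys $\theta_k\in\{\pm1\}^s$ and latches $\zeta_k\in\{\pm1\}^D$, $1\le k\le K$, define

$$
w_k=\frac1s\sum_i\theta_{ki}\phi(y_i),\quad z_k=\frac1D\sum_i\zeta_{ki}\phi(Y_{ik}),\quad
\Lambda_k=\prod_{j<k}\chi(z_j),\quad\lambda_k=\Lambda_k(1-\chi(z_k)).
$$

The weights $\lambda_k$ sum to at most one and select the first unfinished stage. Let $g(w,z)=2w+2\chi(w)(z+3/2)$, so that $|g(w_k,z_k)|\le9$. Put $\Psi_k=\Phi(z_k)+\lambda_kg(w_k,z_k)$ and

$$
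F(x)=\frac{\|y\|_2^2+\|x'\|_F^2}{2s}-\sum_{j=1}^K\Psi_j ,
$$

$$
F_k(x;\vartheta)=\frac{\|y\|_2^2+\|x'\|_F^2}{2s}-\sum_{j<k}\Psi_j-\frac{2\Lambda_k}s\sum_i\vartheta_i\phi(y_i).
$$

The function $F_k$ is affine in $\vartheta\in\mathbb R^s$, and it involves only keys and latches with index below $k$. Call $x$ **locked at $k$** if $w_k\le1/2$ and $z_j\le1/4$ for all $j\ge k$.

**Lemma 3.** *There is a universal $C_1\ge1$ such that the following hold.*

*(a) $F$ satisfies Assumptions 1 and 2 with gap $C_1K$ and smoothness $C_1$.*

*(b) If $x$ is locked at $k$, then $\nabla F(x)=\nabla F_k(x;\theta_k)$ and $\|\nabla F(x)\|_1\ge1/10$.*

*(c) Let $\rho$ be a profile on the $y$-coordinates, and let $\bar P$ be the average of $\rho$ and the uniform profile on all $r$ coordinates. Then*

$$
|\nabla F_k(x;\vartheta)-\nabla F_k(x;\theta_k)|_{\bar P}\le C_1|\vartheta-\theta_k|_\rho/s .
$$

**Proof.** (a) We have $F(0)=0$ and $F\ge-K\Phi(3/2)-9$.

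For smoothness, differentiate along a line of Euclidean speed at most $\sqrt s$. Cauchy–Schwarz gives $|\dot w_k|\le1$ and $\|\dot z\|_2\le1$. Also $|\ddot w_k|\le C$ and $\|\ddot z\|_1\le C$. Therefore $\sum_k\Phi(z_k)$ has a bounded second derivative, and each $g(w_k,z_k)$ has bounded derivatives up to order two.

To control $\lambda$, put $\gamma_k=\gamma(z_k)$ and consider the unit vector $\psi=\bigotimes_k(\cos\gamma_k,\sin\gamma_k)$. Rotating one or two of its factors by a right angle gives vectors $\psi_k$ and $\psi_{jk}$ which, together with $\psi$, are orthonormal. We have

$$
\dot\psi=\sum_k\dot\gamma_k\psi_k,\qquad
\ddot\psi=\sum_k\ddot\gamma_k\psi_k-\|\dot\gamma\|_2^2\psi+2\sum_{j<k}\dot\gamma_j\dot\gamma_k\psi_{jk}.
$$

Both have Euclidean norm at most $C$. The $\lambda_k$ are sums of squared entries of $\psi$ over disjoint index sets. Hence

$$
\|\dot\lambda\|_1\le2\|\dot\psi\|_2\le C,\qquad\|\ddot\lambda\|_1\le2\|\dot\psi\|_2^2+2\|\ddot\psi\|_2\le C. \tag{6}
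$$

The product rule now gives $|\ddot F|\le C$. So the Hessian has Euclidean operator norm at most $C/s$. It is supported on $2s$ coordinates, so its $\ell_\infty\to\ell_1$ norm is at most $2C$.

(b) Near $x$ we have $\lambda_k=\Lambda_k$ and $\lambda_j=0$ for $j>k$. At $x$ we have $\chi(w_k)=\chi'(w_k)=0$ and $\Phi'(z_j)=0$ for $j\ge k$. This proves the identity.

For the norm bound we use the following fact. If $a\ge2$ and the average of $\phi(v_i)$ is below $3/4$, then

$$
\text{the average of }|v_i-a\phi'(v_i)|\text{ is at least }1/10. \tag{7}
$$

Indeed, $\phi\ge1$ on $(1,\infty)$ and $\phi\ge-3/2$ everywhere, so at least a tenth of the $v_i$ are at most $1$. Each of these satisfies $v_i-a\phi'(v_i)\le-1$.

Let $j$ be the first index with $z_j<3/4$, which exists because $z_K\le1/4$. Regard $\Psi=\sum_i\Psi_i$ as a function of $(w,z)$. Since $\sum_i|\partial\lambda_i/\partial z_j|\le2\chi'(z_j)$,

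$$
\partial\Psi/\partial z_j\ge\Phi'(z_j)-18\chi'(z_j)+2\lambda_j\chi(w_j).
$$

There are three cases.

- If $z_j\ge1/2$, then $\partial\Psi/\partial z_j\ge2$ by the choice of $\Phi$.
- If $z_j<1/2$ and $w_j\ge3/4$, then $\lambda_j=\chi(w_j)=1$ and $\chi'(z_j)=0$. Again $\partial\Psi/\partial z_j\ge2$.
- If $z_j<1/2$ and $w_j<3/4$, then $\lambda=e_j$. So $\partial\Psi/\partial w_j\ge2$, and the other $w$-derivatives vanish.

In the first two cases, $\partial F/\partial Y_{ij}=(Y_{ij}-a\zeta_{ji}\phi'(Y_{ij}))/D$ with $a\ge2$. Apply (7) to $v_i=\zeta_{ji}Y_{ij}$ and use (5). In the third case, $\partial F/\partial y_i=(y_i-a\theta_{ji}\phi'(y_i))/s$ with $a\ge2$. Apply (7) to $v_i=\theta_{ji}y_i$.

(c) Let $e=\vartheta-\theta_k$. The $y_i$-entry of the difference is at most $2|e_i|/s$ in absolute value. Since $\Lambda_k=1-\sum_{j<k}\lambda_j$, (6) gives $\|\nabla\Lambda_k\|_2\le C/\sqrt s$. So the $x'$-part has Euclidean norm at most $C\|e\|_1s^{-3/2}$. Now use $\bar P_i\ge\rho_i/2$ on the $y$-coordinates, $\bar P_i\ge1/(12s)$ everywhere, and $\|e\|_1\le|e|_\rho$. ∎

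**Lemma 4.** *Fix $x$ and $k$. Suppose that the entries of $\zeta_k,\dots,\zeta_K$, and all but at most $s/6$ specified entries of $\theta_k$, are independent uniform signs. Then $x$ fails to be locked at $k$ with probability at most $(K+1)e^{-D/72}$.*

**Proof.** The specified entries contribute at most $1/4$ to $w_k$. By Hoeffding's inequality, the others contribute more than $1/4$ with probability at most $e^{-s/72}$. Likewise $\mathbb P(z_j>1/4)\le e^{-D/72}$ for each $j\ge k$. ∎

### B.3 Proof of Theorem 2

**Reductions.** We construct a vector instance whose noise is bounded in the stronger norm $|\cdot|_{P_t}$. Applying it to the main diagonal of a matrix gives the matrix instance. Indeed, the $\ell_\infty$ norm of the diagonal is at most the operator norm. All gradients and samples are then diagonal, so their nuclear norm is the $\ell_1$ norm and their $\|\cdot\|_P$ norm is $|\cdot|_P$.

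Let $K$ be the largest power of two not exceeding $\Delta L/(400C_1^2\epsilon^2)$. It exists when $c$ is small. Define

$$
f(x)=\frac{400C_1\epsilon^2}L\,F\Big(\frac{Lx}{20C_1\epsilon}\Big).
$$

This function satisfies Assumptions 1 and 2, and its gradient is $20\epsilon\nabla F$. It therefore suffices to build an oracle for $F$, with noise level $\sigma/(20\epsilon)$, under which every query is locked at some index with probability at least $1/2$.

The dimension condition gives $s\ge D\ge72\ell$. So the bound in Lemma 4 is at most $(K+1)2^{-\ell}$. Draw all keys and latches uniformly and independently. We bound the failure probability averaged over the random instance, which yields one fixed instance with the same bound.

By hypothesis, $\epsilon$ is at most $3c$ times one of $\sqrt{\Delta L/T}$, $R_{\rm fix}$ and $R_{\rm drift}/\ell^3$.

**Case 1: $\epsilon\le3c\max\{\sqrt{\Delta L/T},R_{\rm fix}\}$.** This is the argument of Arjevani et al. (2023).

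Let $\kappa(x)$ be the least index at which $x$ is locked. If there is none, return the exact gradient. Otherwise each sample is $\nabla F_\kappa(x;\xi\theta_\kappa/\pi_0)$, with an independent coin $\xi\sim\operatorname{Bernoulli}(\pi_0)$. It is unbiased by Lemma 3(b). By Lemma 3(c) with uniform $\rho$, it has a fixed profile and noise level at most $2C_1\pi_0^{-1/q}$. It has no noise if $\pi_0=1$. Thus $\pi_0=\min\{1,(40C_1\epsilon/\sigma)^q\}$ is admissible. For small $c$, the case hypothesis gives $T\min\{1,B\pi_0\}\le K/4$.

Let $k(t)$ be one plus the number of steps before $t$ that contain a successful coin. By Markov's inequality, $k(T+1)\le K$ with probability at least $3/4$. Condition on such coins.

Consider a simulated run that computes $\kappa(x_t)$ as if $x_t$ were locked at $k(t)$. This computation uses only keys and latches below $k(t)$. The response uses $\theta_{k(t)}$ only when a coin succeeds. So the simulated $x_t$ depends only on the seed and on keys and latches below $k(t)$.

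By Lemma 4, every simulated $x_t$ is locked at $k(t)$, except with probability $(T+1)(K+1)2^{-\ell}\le1/16$. On that event the real and simulated runs coincide. This settles Case 1.

**Case 2: $\epsilon\le3cR_{\rm drift}/\ell^3$.** Here $\tau<\infty$. Set

$$
W=\Big\lceil\frac{T+1}{K\tau}\Big\rceil,\qquad A=\max\Big\{1,\frac{48\ell W}s\Big\},\qquad\pi_0=\frac1{B\tau}.
$$

Divide time into *blocks* of $\tau$ steps and *epochs* of $W$ blocks. Step $t\le T+1$ belongs to epoch $k(t)=\lceil t/(W\tau)\rceil\le K$.

*The oracle.* For each block of epoch $k$, independently draw laws $\nu_i\sim\Pi_{\theta_{ki}}$, $1\le i\le s$. These laws are part of the instance. Call the block good if the profile $\rho$ of Lemma 2(c) exists.

If the block is not good, or $x_t$ is not locked at $k=k(t)$, return the exact gradient. Otherwise each sample is

$$
\nabla F_k(x_t;\,\xi S/\pi_0),\qquad\xi\sim\operatorname{Bernoulli}(\pi_0),\quad S\sim\bigotimes_i\nu_i, \tag{8}
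$$

with fresh independent $\xi$ and $S$. By Lemmas 2(a) and 3(b), this is unbiased for every realization of the laws.

*The profiles.* Let $\bar P_t$ be the profile of Lemma 3(c) for the block containing $t$. Take it uniform for bad blocks and for $t$ outside all blocks. Define

$$
P_t=\frac1{2\tau-1}\sum_{|t'-t|<\tau}\bar P_{t'} .
$$

Then $\|P_{t+1}-P_t\|_1\le2/\tau$. The window contains the whole block of $t$, so $P_t\ge\bar P_t/2$.

*The noise level.* We have $\|\xi/\pi_0\|_{L^p}=(B\tau)^{1/q}$, and centering at most doubles an $L^p$ norm. Lemmas 2(c) and 3(c) therefore bound the noise level by $C\ell^3(AB\tau)^{1/q}$.

Put $\epsilon'=\epsilon\ell^3/(3c)\le R_{\rm drift}$. The two terms in $R_{\rm drift}$ give

$$
B\tau\le(\sigma/\epsilon')^q,\qquad\frac{BT}{r\Delta L}\le\frac{(\sigma/\epsilon')^q}{\epsilon'^2}.
$$

Use $W\le1+2T/(K\tau)$, $s\ge48\ell$ and $Ks\ge r\Delta L/(C\epsilon^2)$. For small $c$,

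$$
AB\tau\le B\tau+\frac{96\ell BT}{Ks}\le\Big(1+\frac{C\ell\epsilon^2}{\epsilon'^2}\Big)\Big(\frac\sigma{\epsilon'}\Big)^q\le2\Big(\frac\sigma{\epsilon'}\Big)^q .
$$

The noise level is thus at most $Cc\,\sigma/\epsilon\le\sigma/(20\epsilon)$. Every realization of the instance satisfies Assumptions 3 and 4.

*A simulated run.* For each block, generate in advance an i.i.d. sequence of vectors $S$, and let the $i$th successful coin of the block use the $i$th vector. The simulated run always answers by (8), except that it uses $S=0$ after the first $\ell$ successes of a block. Call the first $\ell$ vectors of each block its *stored vectors*.

The real and simulated runs coincide if three conditions hold:

1. Every block that starts by step $T$ is good.
2. None of these blocks has more than $\ell$ successes.
3. Every simulated $x_t$, $t\le T+1$, is locked at $k(t)$.

Condition 1 fails with probability at most $T2^{-\ell}$ by Lemma 2(c). Condition 2 fails with probability at most $T\binom{B\tau}{\ell+1}\pi_0^{\ell+1}\le T2^{-\ell}$.

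*The keys remain hidden.* The simulated run depends on the laws $\nu_i$ only through the stored vectors, so we may average these laws out. Given the keys, the $\ell$ stored values of coordinate $i$ in a block of epoch $k$ then have law $Q_{\theta_{ki}}$. They are independent across coordinates and blocks.

Lemma 2(b) and $W\le2T$ give $\operatorname{TV}(Q_+,Q_-)\le\delta:=1/(12W)$. Hence

$$
Q_\pm=(1-\delta)Q+\delta Q_\pm'
$$

for some probability laws $Q,Q'_+,Q'_-$. We may therefore generate the stored values as follows. Independently flag each pair of a coordinate and a block with probability $\delta$. Draw unflagged values from $Q$, independently of the keys, and flagged values from $Q'_{\theta_{ki}}$.

During one epoch, each coordinate is flagged with probability at most $1/12$. By Hoeffding's inequality, more than $s/6$ coordinates are flagged with probability at most $e^{-s/72}\le2^{-\ell}$.

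Fix an epoch $k$. Condition on the seed, the coins, the flags, the earlier keys and latches, the flagged entries of $\theta_k$, and the stored vectors of epochs up to $k$. This determines every simulated query of epoch $k$. The unflagged entries of $\theta_k$ and the latches $\zeta_k,\dots,\zeta_K$ remain independent and uniform. So Lemma 4 applies whenever at most $s/6$ coordinates are flagged.

Altogether, one of the three conditions fails with probability at most

$$
\big(2T+K+(T+1)(K+1)\big)2^{-\ell}\le7TK\,2^{-\ell}<\frac18 .
$$

Outside this event every real query is locked, and Lemma 3(b) completes the proof. ∎

### B.4 Proof of Theorem 3

The oracle of Case 1 already depends only on $x$, so consider Case 2. Each block is now a single step.

**Removing the schedule.** For every step $t$ and every index $k$, draw independent laws $\nu_i\sim\Pi_{\theta_{ki}}$. At the query $x_t$, answer by (8) with $k=\kappa(x_t)$ and the corresponding laws. Return the exact gradient if $\kappa(x_t)$ does not exist or those laws are not good. The noise bound is unchanged, and the drift condition is automatic for $\tau=1$.

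In the simulated run, compute $\kappa(x_t)\le k(t)$ as in Case 1. Up to the end of epoch $k$, stored vectors for the key $\theta_k$ are used only during that epoch, and those for later keys are not used. The argument of Case 2 applies after conditioning also on all stored vectors for earlier keys. There are now $TK$ collections of laws, so the failure probability is at most $8TK2^{-\ell}\le1/8$.

**Removing the dependence on time.** Partition the parameter space into cubes of side $\varrho$. Attach independent collections of laws to the cubes instead of the steps. Every realization is an oracle whose law and profile depend only on the query point.

Reveal the laws of a cube at its first visit. This couples the experiment with the preceding one until two queries fall in the same cube. In the preceding experiment, which does not involve $\varrho$, the queries are almost surely distinct. The probability that two of them share a cube therefore tends to zero with $\varrho$. Choose $\varrho$ so that it is below $1/8$, and then fix a realization by averaging.

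**SignSGD and Muon.** Add $-\tanh$ of an unused coordinate to $F$ and to every $F_k$. Lemma 3 still holds with a larger $C_1$. The gradient in this coordinate is negative and noiseless, so SignSGD increases the coordinate at every step and never repeats a point. On the diagonal embedding, Muon coincides with SignSGD. ∎

### B.5 Proof of Theorem 4(b)

Apply Theorem 2 with noise level $\sigma_1\epsilon$. The two hypotheses say that $\epsilon\le cR_{\rm drift}/\ell^3$ at this level. The oracles of Appendix B.3 are noisy only at locked points, where $\|\nabla f\|_*\ge2\epsilon$. Their noise level is therefore at most $\sigma_1\|\nabla f\|_*$ at every point. ∎
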